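# THE OPTIMAL RATE OF CONVERGENCE OF THE VALUES OF TRUNCATED CONSTRAINED MARKOV CONTROL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted constrained Markov control processes (CCPs) with countable state space, bounded costs, discount factor $\alpha$ and $q\ge1$ constraints. A truncation keeps finitely many states and actions, gives arbitrary new weights to the possible transitions among them, and sends the remaining mass to a penalty state. Its error is the largest change in the optimal value over all constraint levels with a fixed Slater margin. We prove that every such CCP has truncations with at most $N$ states and error at most
$$\exp\Big(-(1+o(1))\sqrt{(1+3/q)\log(1/\alpha)\log N}\Big).$$
No tail, drift, continuity or compactness hypothesis is needed. We also construct a CCP with at most four actions per state for which this rate, including the constant, is the best possible. Both results rest on theorems about averages of convex functions.

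**Running title.** Rate of convergence of truncated constrained MCPs.

**Key words and phrases.** Constrained Markov control processes, discounted cost, finite approximations, averages of convex functions.

**AMS subject classification.** 90C40, 90C15, 41A25, 52A27.

## 1 Introduction

Alvarez-Mena and Hernández-Lerma [3] proved that, under a Slater condition, the optimal values of discounted constrained Markov control processes (CCPs) converge when their data converge suitably. One application [3, Example 6.4] replaces a countable model by finite ones, obtained by conditioning the transition law on finite sets. Their results do not say how many states are needed for a given accuracy.

This paper determines the worst-case growth of that number for bounded costs. We allow any choice of states and actions and any reweighting of the transitions, provided that no impossible transition is created. Mass may also be sent to a penalty state. Accuracy $\epsilon$ is required at all constraint levels with a fixed Slater margin. With $q\ge1$ constraints and discount factor $\alpha$, the worst-case number $N(\epsilon)$ of states satisfies
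$$\log N(\epsilon)\sim\frac{q}{q+3}\,\frac{\log^2(1/\epsilon)}{\log(1/\alpha)}\qquad(\epsilon\to0).\tag{1.1}$$
Thus one rate is valid for all models, whatever their state and action sets. It is slower than every power of the number of states, even with one constraint.

Finite approximations of CCPs were studied in [1, 2, 9, 15]. The error bounds there depend on tail or Lipschitz properties of the model. The closest result free of such hypotheses is due to Kearns, Mansour and Ng [10]. For unconstrained problems with finitely many actions and fixed $\alpha$, they use a random tree with $\exp(O(\log^2(1/\epsilon)))$ nodes, whereas their lower bound is polynomial in $1/\epsilon$. Sampled scenario trees are analyzed in [16]. The multilevel estimators of [4] have polynomial cost, but they subtract estimates from one another and do not define a control model. By (1.1), reweighting cannot achieve polynomial size in general, even with complete knowledge of the model. Our lower bound does not cover schemes that merge states or create new transitions (see Remark 6.1).

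Section 2 contains two theorems on averages of convex functions. The first extends, up to a logarithm, a known bound for approximating zonoids (see Remark 2.4). Section 3 introduces the control problem and states the main result, Theorem 3.3. It is proved in section 5, using the lemmas of section 4. Section 6 discusses its scope and the effect of the majorization hypothesis in [3].

## 2 General averages of convex functions

Fix an integer $q\ge1$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. We use two published results.

**Lemma 2.1** (a) (Lovett and Meka [11], with their tolerance sent to zero.) *Let $v_1,\dots,v_M\in\mathbb R^n$ and $t_1,\dots,t_M\ge0$, with $\sum_j\exp(-t_j^2/16)\le n/16$. There is $x\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that $|x\cdot v_j|\le t_j|v_j|$ for all $j$.*

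(b) (Mendelson and Vershynin [13, Theorem 1].) *Let $0<t<1$, and let $T\subset[-1,1]^D$ contain $M$ points at mutual distances at least $t\sqrt D$. There are a set $J$ of at least $c\log M/\log(2/t)$ coordinates and numbers $h_i$ with the following property: for all signs $(\sigma_i)$, some $x\in T$ satisfies $\sigma_i(x_i-h_i)\ge ct$ for all $i\in J$. The constant $c$ is absolute.*

**Theorem 2.2** *Let $P$ be a probability measure (p.m.) on a countable set, and let $\Lambda\subset\mathbb R^q$ be a cube. Let the functions $h_y:\mathbb R^q\to\mathbb R$ be convex and $K$-Lipschitz, with $|h_y(0)|\le K$. For each $n\ge2$ there is a p.m. $P'\ll P$ with at most $n$ atoms such that*
$$\sup_{\lambda\in\Lambda}\Big|\sum_y(P'(y)-P(y))h_y(\lambda)\Big|\le C\,n^{-(q+3)/(2q)}\sqrt{\log n},\tag{2.1}$$
*where $C$ depends only on $q$, $K$ and $\Lambda$.*

**Proof.** After an arbitrarily small change, $P$ has finite support. It suffices to show that a p.m. with exactly $n$ atoms, $n$ large, can be reduced to at most $7n/8$ atoms with the error in (2.1). Indeed, the errors of successive reductions are dominated by a geometric series, and small $n$ are covered by enlarging $C$.

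Choose subgradients $g_y(\lambda)$ of $h_y$ and put $g=\sum_yP(y)g_y$. Since $g$ is monotone,
$$|\lambda-\lambda'|^2+|g(\lambda)-g(\lambda')|^2\le|\lambda+g(\lambda)-\lambda'-g(\lambda')|^2.$$
The map $\lambda\mapsto\lambda+g(\lambda)$ is bounded on $\Lambda$. For $\rho\le1$, a maximal $\rho$-separated subset of its image therefore gives at most $C\rho^{-q}$ points $\lambda_l$ such that each $\lambda\in\Lambda$ has an index $l$ with
$$|\lambda-\lambda_l|\le\rho,\qquad|g(\lambda)-g(\lambda_l)|\le\rho.$$
For this index let
$$R_y(\lambda):=h_y(\lambda)-h_y(\lambda_l)-g_y(\lambda_l)\cdot(\lambda-\lambda_l).$$
By convexity, $0\le R_y(\lambda)\le(g_y(\lambda)-g_y(\lambda_l))\cdot(\lambda-\lambda_l)$. Hence $R_y(\lambda)\le2K\rho$ and $\sum_yP(y)R_y(\lambda)\le\rho^2$. The set $J$ of atoms with $P(y)\le2/n$ has at least $n/2$ elements, and
$$\sum_{y\in J}P(y)^2R_y(\lambda)^2\le4K\rho^3/n.\tag{2.2}$$

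We apply Lemma 2.1(a) in $\mathbb R^J$. Give threshold zero to $(P(y))_y$, to the vectors $(P(y)h_y(\lambda_l))_y$, and to the $q$ components of each $(P(y)g_y(\lambda_l))_y$. If $\rho$ is a large enough multiple of $n^{-1/q}$, there are at most $n/64$ of these. Give threshold $C\sqrt{\log n}$ to $(P(y)R_y(\lambda))_y$, for $\lambda$ in an $n^{-2}$-net of $\Lambda$ with $O(n^{2q})$ points. The hypothesis of the lemma holds for large $C$.

Let $x$ be the resulting vector, extended by zero outside $J$. Changing its sign if necessary, at least $n/8$ of its coordinates equal $-1$. Then $P'(y):=(1+x_y)P(y)$ is a p.m. with at most $7n/8$ atoms. By (2.2), its error on the net is at most $C\sqrt{\rho^3\log n/n}$. The Lipschitz property extends this bound to $\Lambda$, because $(q+3)/(2q)\le2$. ∎

For the converse, write points of $\mathbb R^q$ as $(s,u)\in\mathbb R\times\mathbb R^{q-1}$, omitting $u$ when $q=1$. Let $\Omega_0:=[-4,4]\times[-1,1]^{q-1}$, and let $\|F\|$ be the mean of $|F|$ over $\Omega_0$.

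**Theorem 2.3** *For every sufficiently small $r>0$ there are $n\ge c\,r^{-q}/\log(1/r)$ pairs $(\theta_i,b_i)\in\mathbb R^{q-1}\times\mathbb R$, with $\|\theta_i\|_1\le1$ and $|b_i|\le1$, such that*
$$\Big\|\ell+\sum_{i=1}^nw_i\,|s+\theta_i\cdot u-b_i|\Big\|\ge c\,r^{(q+3)/2}\sum_{i=1}^n|w_i|\tag{2.3}$$
*for all $w\in\mathbb R^n$ and all affine functions $\ell$. Here $c$ depends only on $q$.*

**Proof.** Begin with all pairs $(\theta,b)\in r\mathbb Z^q$ satisfying the two bounds. Their number $D$ is of order $r^{-q}$. Let $\chi$ be the $q$-th derivative of a nonzero smooth real function supported in $(-1/2,1/2)$. On $U:=[-3,3]\times[-1,1]^{q-1}$ put
$$f_i(s,u):=\chi\big((s+\theta_i\cdot u-b_i)/r\big).$$
If $F$ is the function inside the norm in (2.3), integration by parts gives
$$\int F(s-ry,u)\chi''(y)\,dy=2r\sum_iw_if_i(s,u).$$
Consequently
$$\|F\|\ge c\,r\,\Big\|\sum_iw_if_i\Big\|_{L^1(U)}.\tag{2.4}$$

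The Fourier transform of $\sum_iw_if_i$ in $s$ is
$$r\hat\chi(r\xi)\sum_\theta e^{\mathrm i\xi\theta\cdot u}P_\theta(r\xi),\qquad P_\theta(y):=\sum_bw_{\theta,b}\,e^{-\mathrm iyb/r}.$$
It has period $2\pi/(r|\xi|)$ in each coordinate of $u$. Parseval's identity, first in $s$ and then in $u$, gives
$$\Big\|\sum_iw_if_i\Big\|_{L^2(U)}^2\le Cr\int|\hat\chi(y)|^2(1+|y|^{-1})^{q-1}\sum_\theta|P_\theta(y)|^2\,dy\le Cr|w|^2.\tag{2.5}$$
For the last inequality, note that the weight is at most $C/(1+y^2)$ and each $P_\theta$ is $2\pi$-periodic.

Let $T:=\{(\int_Uhf_i)_i:|h|\le1\}\subset\mathbb R^D$. This set is symmetric, and its support function is $w\mapsto\|\sum_iw_if_i\|_{L^1(U)}$. By (2.5), it lies in the ball of radius $C\sqrt r$.

We have $\sum_if_i^2\le CrD$ pointwise and $\int_U\sum_if_i^2\ge crD$. For independent random signs $\sigma_i$, Khintchine's inequality thus yields
$$E\sup_{x\in T}\sigma\cdot x\ge c\int_U\Big(\sum_if_i^2\Big)^{1/2}\ge c\sqrt{rD}.$$
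If a maximal $c_1\sqrt r$-separated subset of $T$ has $M$ points, the left side is at most $c_1\sqrt{rD}+C\sqrt{r\log M}$. Taking $c_1$ small gives $\log M\ge cD$.

Apply Lemma 2.1(b) to $T/(C\sqrt r)$ with $t=c/\sqrt D$. We obtain a set $J$ with $|J|\ge cD/\log D$. For $w$ supported on $J$, use the lemma with the signs of $w$ and with the opposite signs, and subtract. This gives
$$\sup_{x\in T}w\cdot x\ge c\sqrt{r/D}\,\sum_i|w_i|.$$
By (2.4), the pairs indexed by $J$ satisfy (2.3). ∎

**Remark 2.4** When each $h_y$ is the absolute value of an affine function, (2.1) concerns the approximation of zonoids by zonotopes. The exponent is then due to Bourgain and Lindenstrauss [6], it is optimal by [7], and the logarithm was removed in [12, 17]. Repeated partial coloring is the method of Matoušek [12]. To treat arbitrary convex functions, we combined it with a net of the kind used by Dudley [8], built for the current average. Nearly orthogonal ridge functions, as in (2.5), are used in [18] for lower bounds in $L^2$. Section 5 needs the $L^1$ estimate (2.3), which controls the weights themselves.

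## 3 Rate of convergence of values for CCPs

**Constrained Markov control models.** We consider a model
$$(X,A,\{A(x)\mid x\in X\},Q,\gamma,c^0,\dots,c^q).\tag{3.1}$$
Here $A$ is a Borel space, $A(x)$ is the nonempty Borel set of actions available at $x$, $Q$ is the transition law, and $\gamma$ is the initial distribution.

**Assumption 3.1** The state space $X$ is countable, and the costs $c^i(x,a)$ are measurable with values in $[0,1]$.

Fix $\alpha\in(0,1)$. For a policy $\pi$, possibly randomized and history dependent, let
$$V^i(\pi):=(1-\alpha)E^\pi_\gamma\sum_{t=0}^\infty\alpha^tc^i(x_t,a_t).$$
The optimal value at the constraint level $k\in\mathbb R^q$ is
$$V(k):=\inf\{V^0(\pi)\mid V^i(\pi)\le k^i,\ i=1,\dots,q\},$$
with $\inf\emptyset=\infty$. Fix also a Slater margin $\eta\in(0,1)$, and let
$$S_\eta:=\{k\mid\text{some }\pi\text{ has }V^i(\pi)\le k^i-\eta\text{ for }i=1,\dots,q\}.$$
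From now on, constants depend only on $q$, $\alpha$ and $\eta$, unless stated otherwise.

**Definition 3.2 (Truncations)** Let $\partial\notin X$ be an absorbing state at which all costs equal 2. A *truncation* of (3.1) consists of a finite set $\tilde X\subset X$, nonempty finite sets $\tilde A(x)\subset A(x)$ for $x\in\tilde X$, and p.m.'s $\tilde\gamma$ and $\tilde Q(\cdot|x,a)$ on $\tilde X\cup\{\partial\}$ such that, for $y\in\tilde X$,
$$\tilde\gamma(y)>0\Rightarrow\gamma(y)>0,\qquad\tilde Q(y|x,a)>0\Rightarrow Q(y|x,a)>0.\tag{3.2}$$
The retained actions keep their costs. If $\tilde V(k)$ is the optimal value in this finite model, the *error* of the truncation is
$$\sup_{k\in S_\eta}|\tilde V(k)-V(k)|.$$

The approximations in [3, Example 6.4] are truncations that never use $\partial$. Condition (3.2) also holds for transition laws obtained by sampling, importance sampling, or deleting and reweighting scenarios. Some exit state is needed in general, since the process may never revisit a state.

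Write $\kappa:=\log(1/\alpha)$ and $L:=\log(1/\epsilon)$.

**Theorem 3.3** *Let $q\ge1$ and $\alpha,\eta\in(0,1)$. There are constants $\epsilon_0>0$ and $C$ with the following properties.*

(a) *For $0<\epsilon<\epsilon_0$, every model satisfying Assumption 3.1 has a truncation such that $V(k)\le\tilde V(k)\le V(k)+\epsilon$ for all $k\in S_\eta$, and*
$$\log|\tilde X|\le\frac q{q+3}\frac{L^2}\kappa+CL^{3/2}.$$

(b) *There is one model satisfying Assumption 3.1, with at most four actions per state, such that for all $0<\epsilon<\epsilon_0$, every truncation with error at most $\epsilon$ has*
$$\log|\tilde X|\ge\frac q{q+3}\frac{L^2}\kappa-CL^{3/2}.$$

Solving these inequalities for $L$ gives the rate of convergence.

**Corollary 3.4** *Let $e_N$ be the supremum, over all models satisfying Assumption 3.1, of the infimum of the errors of their truncations with at most $N$ states. For fixed $q$, $\alpha$ and $\eta$,*
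$$\log(1/e_N)=\sqrt{(1+3/q)\,\kappa\log N}+O\big((\log N)^{1/4}\big).$$

**Example 3.5** Conditioning alone admits no rate that is uniform over models. Take absorbing states $0,1,\dots,n$, with $\gamma(0)=1/2$ and $\gamma(i)=1/(2n)$ for $i\ge1$. Let $c^0$ equal 0 at state 0 and 1 elsewhere, and let the other costs vanish. Then $V=1/2$ on $S_\eta$. Conditioning $\gamma$ on any $N$ states gives a value that is either 1 or at most $N/n$. With reweighting, two states give the exact value.

## 4 Technical preliminaries

**Lagrangian values.** For $\lambda\in\mathbb R^q$ let $c^\lambda:=c^0+\sum_i\lambda_ic^i$. Let $W(x,\lambda)$ be the optimal normalized discounted $c^\lambda$-cost from $x$, without constraints. It is concave and $\sqrt q$-Lipschitz in $\lambda$, and it satisfies the optimality equation [5]
$$W(x,\lambda)=\inf_{a\in A(x)}\Big[(1-\alpha)c^\lambda(x,a)+\alpha\sum_yQ(y|x,a)W(y,\lambda)\Big].\tag{4.1}$$
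Put $W(\partial,\lambda):=2(1+\sum_i\lambda_i)$, and write $PW(\lambda):=\sum_yP(y)W(y,\lambda)$. Let $W(\lambda):=\gamma W(\lambda)$, and let $\tilde W(\lambda)$ be the corresponding optimal value in a truncation. Finally, let $\Lambda:=[0,3/\eta]^q$.

**Lemma 4.1** *If $W\le\tilde W\le W+\epsilon$ on $\Lambda$, with $\epsilon\le1$, then $V\le\tilde V\le V+\epsilon$ on $S_\eta$.*

**Proof.** Let $k\in S_\eta$. Since policies can be mixed, the set of cost vectors is convex. The Slater condition then gives $V(k)=\sup_{\lambda\ge0}[W(\lambda)-\lambda\cdot k]$. The same formula holds for the truncation by finite linear programming duality.

Both concave objectives are nonnegative at 0. Moreover, $W(\lambda)-\lambda\cdot k\le1-\eta\sum_i\lambda_i$ for $\lambda\ge0$, so both are negative where $\max_i\lambda_i=3/\eta$. Hence both suprema may be restricted to $\Lambda$. ∎

**Lemma 4.2** *For every p.m. $P$ on $X$ and $0<\delta\le1/2$, there is a p.m. $P^\delta$ on $X\cup\{\partial\}$ such that*
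$$PW\le P^\delta W\le PW+C\delta\quad\text{on }\Lambda.$$
*Its atoms in $X$ are atoms of $P$, and their number is at most*
$$n(\delta):=C\delta^{-2q/(q+3)}\log(1/\delta).$$

**Proof.** Theorem 2.2, applied to $-W(y,\cdot)$, gives $P'$ with this many atoms and $|P'W-PW|\le\delta$ on $\Lambda$. Multiply $P'$ by $1-\delta$ and give mass $\delta$ to $\partial$. The claim follows because $1\le W(\partial,\cdot)-P'W\le C$ on $\Lambda$. ∎

**Hinges.** The remaining lemmas serve the lower bound. Let
$$\Omega:=[-21,21]\times[-1,1]^{q-1},\qquad p^\pm:=(\pm10,0),\qquad p^0:=(20,0).$$
Suppose that either $\|\theta\|_1\le1$ and $|b|\le1$, or $(\theta,b)=(0,\pm4)$. The *hinge* with these parameters is
$$\varphi(s,u):=\beta\big(|s+\theta\cdot u-b|+bs/10-10\big),$$
where $\beta\in[1/10,1/4]$ is chosen so that $\varphi$ has mean $-1$ on $\Omega_0$.

A hinge is the maximum of two affine *pieces* $\ell^+$ and $\ell^-$. It equals $\ell^\pm$ on the unit ball about $p^\pm$, it vanishes at $p^\pm$, and $|\varphi|\le5$ on $\Omega$. The hinges with parameters $(0,\pm4)$ are denoted by $\varphi_\pm$. They satisfy
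$$\varphi_\pm=-1\mp s/10\quad\text{on }\Omega_0.\tag{4.2}$$

**Lemma 4.3** (a) *Let $f$ be convex on $\Omega$, let $\ell$ be affine, and let $p\in\{p^+,p^-,p^0\}$. If $f\le\ell$ on the unit ball about $p$, then $f\ge\ell-C(\ell(p)-f(p))$ on $\Omega$.*

(b) *Let $G=w_0f_0+\sum_{i\ge1}w_if_i$ be a convex combination of convex functions on $\Omega$. Suppose that $f_0\le0$ and $f_i\le\varphi_i$, where the $\varphi_i$ are hinges. Then*
$$G\ge\sum_{i\ge1}w_i\varphi_i-C\big(|G(p^+)|+|G(p^-)|\big)\quad\text{on }\Omega.$$

**Proof.** (a) Let $R$ be the diameter of $\Omega$. For $z\in\Omega$, the point $z':=p-(z-p)/R$ lies in the ball, and $p=(z+Rz')/(1+R)$. Now use the convexity of $f-\ell$.

(b) Applying (a) to both pieces gives $f_i\ge\varphi_i+C(f_i(p^+)+f_i(p^-))$. The same holds for $f_0$ with 0 in place of $\varphi_i$. Take the weighted sum. ∎

**Lemma 4.4** *Let $T_j(v):=\alpha^j(1-\kappa(v-j))$ be the tangent to $\alpha^v$ at the integer $j\ge0$. There is $\sigma\in(0,1/2)$ such that, for $|v-j|\le\sigma$ and $i\ne j$,*
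$$T_j(v)\ge c\alpha^j,\qquad T_j(v)-T_i(v)\ge c(\alpha^j+\alpha^i|i-j|).$$

**Proof.** At $v=j$, the difference equals $\alpha^j[1-e^{-\kappa n}(1+\kappa n)]$ if $i=j+n$, and $\alpha^i[e^{-\kappa n}-1+\kappa n]$ if $i=j-n$. For $n\ge1$ the first bracket is at least $c$ and the second is at least $cn$. Since $n\alpha^n$ is bounded, both inequalities hold at $v=j$. They persist for $|v-j|\le\sigma$ with $\sigma$ small, because $T_i$ has slope $-\kappa\alpha^i$. ∎

## 5 Proof of the main results

**Proof of Theorem 3.3(a).** Let $m$ be a large integer, and put $\delta_l:=\alpha^{m^2-lm}$ for $0\le l<m$. Let $\Lambda_0$ be an $\alpha^{m^2}$-net of $\Lambda$ with $\log|\Lambda_0|\le Cm^2$. For $\lambda\in\Lambda_0$ and $x\in X$, choose an action $a_\lambda(x)$ that attains the infimum in (4.1) within $\alpha^{m^2}$.

**Step 1. The truncation.** Put $\tilde\gamma:=\gamma^{\delta_0}$, and let $X_0$ be its support in $X$. We proceed in stages $l=0,\dots,m-1$.

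At stage $l$, for each $\lambda\in\Lambda_0$, explore $m$ transitions from every state of $X_l$ under the rule $a_\lambda$. Whenever a pair $(x,a_\lambda(x))$ is used, retain it. If it has no transition law yet, assign to it $Q(\cdot|x,a_\lambda(x))^{\delta_l}$. Continue from the atoms in $X$ of its assigned law. Let $X_{l+1}$ consist of $X_l$ and all states so reached.

Put $\tilde X:=X_m$. At any state still without a retained action, retain one action and send it to $\partial$.

Laws assigned before stage $l$ are supported on $X_l\cup\{\partial\}$, so they produce no new states at that stage. Therefore
$$|X_{l+1}|\le|\Lambda_0|\,(m+1)\,n(\delta_l)^m\,|X_l|,$$
and
$$\log|\tilde X|\le\frac{2q\kappa}{q+3}\,m^2\sum_{l=0}^{m-1}(m-l)+Cm^3\le\frac{q\kappa}{q+3}\,m^4+Cm^3.\tag{5.1}$$

**Step 2. The error.** On $\Lambda$, each new law gives $W$ an expectation at least as large as the original law does. By (4.1), $W(\cdot,\lambda)$ is a subsolution of the truncated optimality equation. Thus $\tilde W\ge\tilde\gamma W\ge W$ on $\Lambda$.

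Conversely, fix $\lambda\in\Lambda_0$ and use $a_\lambda$ for the first $m^2$ steps of the truncation. By induction, $x_{lm}\in X_l\cup\{\partial\}$, and the pairs used at times $lm\le t<(l+1)m$ were retained at stage $l$ or earlier. For such $t$,
$$E\big[(1-\alpha)c^\lambda(x_t,a_t)+\alpha W(x_{t+1},\lambda)\big]\le EW(x_t,\lambda)+C\delta_l.$$
Multiply by $\alpha^t$ and sum, noting that $\alpha^t\delta_l\le\alpha^{m^2}$. The change of initial distribution and the costs after time $m^2$ contribute at most $C\alpha^{m^2}$. Hence
$$\tilde W\le W+Cm^2\alpha^{m^2}$$
on $\Lambda_0$, and also on $\Lambda$ by the Lipschitz property.

Take the least large $m$ with $Cm^2\alpha^{m^2}\le\epsilon$. Then $\kappa m^2\le L+C\sqrt L$, and (a) follows from Lemma 4.1 and (5.1). ∎

**Proof of Theorem 3.3(b).** We build trees in which two actions at each inner node have the same Lagrangian value on a box of multipliers. Changing the weights below a node creates errors of both signs, and maximizing between the two actions converts them into a gain. Gains at different nodes cannot cancel. Three further multipliers prevent the truncation from offsetting them by deleting actions or losing mass.

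**Step 1. The model.** Let $\bar c\in\mathbb R^{q+1}$ have components $\bar c^0=1/4$ and $\bar c^i=(1+\eta)/2$ for $i\ge1$. Each nonabsorbing state will be reachable at just one time $t$. We say that an action at such a state *pays* $d_0+\sum_id_i\lambda_i$ if its cost vector is
$$\bar c-\frac{(d_0,\dots,d_q)}{(1-\alpha)\alpha^t}.$$
Actions pay zero unless stated otherwise. A *stopping* action leads to an absorbing state with costs $\bar c$.

The *payoff* of a trajectory is $\bar c^\lambda$ minus its normalized discounted $c^\lambda$-cost. Thus each payment is added to the payoff, while entering $\partial$ at time $t$ subtracts at least $\alpha^t$ when $\lambda\ge0$.

The initial state $o_0$ begins a path $o_0,o_1,\dots$, along which the action *pass* moves. At $o_0$ there is also a *safe* action, which incurs costs $(1,0,\dots,0)$ and leads to an absorbing state with the same costs. For $m\ge m_0$, the state $o_m$ has an action *enter*, which pays
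$$E_m(\lambda):=2\alpha^{2m}\lambda_1-\alpha^{4m}$$
and leads into a finite *block* $m$, described next.

The block has levels $j=0,\dots,m^2-1$. Put $\tau:=m^{-4}$. For level $j$ use the coordinates
$$v=\frac{\lambda_1-\alpha^{2m}}{\alpha^{3m}},\qquad s=\frac{21(v-j)}\sigma,\qquad u=(8q\lambda_2-1,\dots,8q\lambda_q-1).$$
Its *window* is the set of $\lambda$ with $(s,u)\in\Omega$. For an affine function $\ell$, a *level $j$ stop of shape $\ell$* is a stopping action that pays
$$\alpha^{8m}\big[T_j(v)+\zeta\alpha^j\ell(s,u)\big].$$
The constant $\zeta>0$ will be chosen small, and then $m_0$ large. Define $r_j$ by
$$r_j^{(q+3)/2}=\alpha^{m^2+m-j}.\tag{5.2}$$
Let $\varphi_1,\dots,\varphi_{n_j}$ be the hinges whose parameters are given by Theorem 2.3 for $r_j$. Their dependence on the level is suppressed. The block has three parts.

(i) *A tree of depth $m^2$.* A node $x$ of depth $j<m^2$ has children $xi$, where $i\in\{1,\dots,n_j,+,-\}$. The action *continue* moves to each numbered child with probability $(1-\tau)/n_j$, and to each of the other two with probability $\tau/2$. The action *switch* moves to the state $z_j$ in (ii). In addition, the child $xi$ has two level $j$ stops, whose shapes are the pieces $\ell_i^\pm$ of $\varphi_i$.

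(ii) *Reference states.* At $z_j$, one action is a level $j$ stop of shape $2(s-15)$. The other moves to one of $z_{j,1},\dots,z_{j,n_j}$ with equal probabilities. The state $z_{j,i}$ has two level $j$ stops, of shapes $(1-\tau)\ell_i^\pm-\tau$.

(iii) *A side path $y_0,\dots,y_{m^2-1}$.* At $y_j$, *continue* moves to $y_{j+1}$ if that state exists. The action *switch* moves to $z_j$ and pays the *bonus* $\frac23\tau\zeta\alpha^{8m+j}$.

The action *enter* moves to the root of the tree or to $y_0$, each with probability $1/2$. No state has more than four actions.

A level $j$ payment has coefficients $O(\alpha^{5m+j})$ and occurs by time $m+j+3$. The payment $E_m$ has coefficients $O(\alpha^{2m})$ and occurs at time $m$. Hence, for large $m_0$, all costs off the safe branch satisfy $c^0\in[0,1/2]$ and $c^i\in[\eta,1]$ for $i\ge1$. Also, all windows lie in $\Lambda_1:=[0,1/(4q)]^q$.

**Step 2. Passing to Lagrangian values.** Fix a truncation with error at most $\epsilon<1/4$. We claim that
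$$|\tilde W-W|\le\epsilon\quad\text{on }\Lambda_1.\tag{5.3}$$
For $\lambda\in\Lambda_1$ we have $W(\lambda)\le3/4$, whereas the safe action gives a Lagrangian cost of at least 1. So a deterministic optimal policy avoids it. The constraint vector $k$ of that policy has all components at least $\eta$, and the safe policy shows that $k\in S_\eta$. Thus
$$\tilde W(\lambda)\le\tilde V(k)+\lambda\cdot k\le W(\lambda)+\epsilon<1.$$
A deterministic optimal policy of the truncation therefore avoids the safe action too. Exchanging the roles of the two models proves (5.3).

For small $\epsilon$, let $m\ge m_0$ be the largest integer with $\epsilon\le\alpha^{m^2+10m}$. Then
$$\kappa m^2\ge L-C\sqrt L.\tag{5.4}$$

In Steps 2–4 we fix a level $j$ of block $m$ and identify its window with $\Omega$. Define the *score* of a trajectory by
$$\frac{\text{payoff}-E_m-\alpha^{8m}T_j(v)}{\zeta\alpha^{8m+j}}.$$
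A trajectory that makes a level $j$ stop of shape $\ell$ in this block has score $\ell$, plus $2\tau/3$ if it collected the bonus. A later visit to $\partial$ only lowers the score. Moreover,
$$\text{every other trajectory has score at most }-10\text{ on }\Omega.\tag{5.5}$$

To verify (5.5), consider first a stop at a level $i\ne j$ of block $m$. Its shape, evaluated on the present window, is $O(|i-j|)$. So Lemma 4.4 gives (5.5) for small $\zeta$, with or without the bonus.

A trajectory that enters block $m$ and reaches $\partial$ before stopping has payoff at most $E_m$, because its loss exceeds any bonus. Here (5.5) follows from $T_j\ge c\alpha^j$.

Finally, $\lambda_1=\alpha^{2m}(1+o(1))$ on the window. Hence $E_m\ge c\alpha^{4m}$ and, for $m'\ne m$,
$$E_m-E_{m'}=(\lambda_1-\alpha^{2m'})^2-(\lambda_1-\alpha^{2m})^2\ge c(\alpha^{4m}+\alpha^{4m'}).$$
Payments inside block $m'$ total $O(\alpha^{5m'})$, and a trajectory that enters no block has nonpositive payoff. This proves (5.5) in the remaining cases.

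Let $F$ and $\tilde F$ be the optimal expected scores in the model and in the truncation. By (5.3),
$$|\tilde F-F|\le e:=\zeta^{-1}\alpha^{m^2+2m-j}\quad\text{on }\Omega.\tag{5.6}$$
Note that $e$ is exponentially small in $m$. Put
$$\psi:=\frac{1-\tau}{n_j}\sum_{i=1}^{n_j}\varphi_i-\tau.$$
By (4.2) and (5.5), *continue* and *switch* at a tree node of depth $j$ both have expected score $\psi$ on $\Omega_0$ in the original model. At $p^\pm$ their scores are $0$ and $-\tau$, respectively. At $p^0$, *switch* is optimal with score 10. Averaging over the tree and the side path gives
$$F=\psi+\tau/3\ \text{ on }\Omega_0,\qquad F(p^\pm)=-\tau/6,\qquad F(p^0)=10+\tau/3.\tag{5.7}$$

**Step 3. Deleted actions and lost mass have little effect.** Let $f_x$ be the optimal expected score in the truncation, given that the process is at $x$. For the reference states, leave out any bonus already collected. Write $f_\partial$ for the corresponding score when the transition under discussion leads to $\partial$ before a stop. These functions are convex on $\Omega$, and $f_\partial\le-10$. By (5.5), each of them satisfies
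$$f\le13,\qquad f(p^\pm)\le0,\qquad f(p^0)\le11.$$
Define the *deficit*
$$d(f):=10-f(p^+)-f(p^-)-f(p^0).$$

At a tree node of depth $j$, the values at $p^+,p^-,p^0$ are at most $0,\ 0,\ 10$. At $y_j$ they are at most $-\tau/3,\ -\tau/3,\ 10+2\tau/3$. In both cases the bounds add up to 10, so the deficit is the sum of three nonnegative shortfalls.

The *route* consists of *pass* before $o_m$, *enter* at $o_m$, and *continue* thereafter. Call a state on the route before depth $j$ *regular* if its route action is retained and is optimal at all three points $p^+,p^-,p^0$. Start from $\tilde\gamma$ and follow the route until it reaches a tree node of depth $j$, the state $y_j$, an irregular state, or $\partial$. Let $Z$ be the final position. The optimality equation gives
$$\tilde F\ge Ef_Z\ \text{ on }\Omega,\quad\text{with equality at }p^+,p^-,p^0.\tag{5.8}$$

At an irregular state or at $\partial$, one of the three values is at most $-10$, so the deficit is at least 9. Hence $d(f_Z)\ge0$ always. Since $d(F)=0$, (5.6) and (5.8) imply
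$$E\,d(f_Z)\le3e.\tag{5.9}$$

Call $Z$ *good* if it is a tree node of depth $j$ with deficit less than $\tau$. Call it *bad* if it is neither good nor $y_j$. A bad position has deficit at least $\tau$, so
$$P(Z\text{ bad})\le3e/\tau.\tag{5.10}$$
Also, $f_Z(p^0)\ge10-d(f_Z)$. Lemma 4.3(a), with $\ell=13$, thus gives
$$f_Z\ge-C\,d(f_Z)/\tau\quad\text{on }\Omega\text{ when }Z\text{ is bad}.\tag{5.11}$$

In every case, $f_Z(p^0)$ differs from $10+\frac23\tau I_{\{Z=y_j\}}$ by at most $d(f_Z)$. By (5.6)–(5.9),
$$\big|\tfrac23\tau P(Z=y_j)-\tfrac13\tau\big|\le4e.\tag{5.12}$$
In particular, $1/4\le P(Z=y_j)\le3/4$ and $d(f_{y_j})\le12e$.

**Step 4. Most nodes keep almost their original weights.** Since $y_j$ has a small deficit, *switch* is optimal there at all three points, and $f_{z_j}(p^\pm)\ge-\tau-12e$. Hence the random move at $z_j$ is retained and is optimal at $p^\pm$. Let $G$ be its expected score, let $w'_i$ be its new weights, and put
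$$\tilde\psi:=(1-\tau)\sum_iw'_i\varphi_i-\tau.$$
Lemma 4.3(b), applied to $(G+\tau)/(1-\tau)$, yields $f_{z_j}\ge\tilde\psi-Ce$ on $\Omega$.

Now let $x$ be a good node or $y_j$. At $p^0$, *switch* is optimal. If it loses mass $\mu$ to $\partial$, then $\mu(10-f_\partial(p^0))\le d(f_x)$. Lemma 4.3(a) gives $f_\partial\ge Cf_\partial(p^0)$ on $\Omega$. Therefore
$$f_x\ge\tilde\psi+\tfrac23\tau I_{\{x=y_j\}}-C\big(e+d(f_x)\big)\quad\text{on }\Omega.\tag{5.13}$$

At a good node we have $f_x(p^\pm)>-\tau$, so *continue* is optimal at $p^\pm$. Let $w_{x,i}$ be its new weights. By (5.5), $f_{xi}\le\varphi_i$ for each retained child. Lemma 4.3(b) then gives
$$f_x\ge g_x-C\,d(f_x),\qquad g_x:=\sum_iw_{x,i}\varphi_i,\tag{5.14}$$
where the sum includes $i=\pm$.

Insert (5.11), (5.13) and (5.14) in (5.8), and use (5.9), (5.10) and (5.12). Comparing the result with (5.6) and (5.7), we obtain
$$\tilde\psi+E\big[(g_Z-\tilde\psi)^+;\ Z\text{ good}\big]\le\psi+Ce/\tau\quad\text{on }\Omega_0.\tag{5.15}$$

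Every hinge has mean $-1$ on $\Omega_0$. Thus $\psi$ has mean $-1$, while $\tilde\psi$ and $g_x$ have means at least $-1$. Averaging (5.15) over $\Omega_0$ shows that
$$E\big[\|(g_Z-\tilde\psi)^+\|;\ Z\text{ good}\big]\le Ce/\tau.$$
The same inequality gives $\tilde\psi\le\psi+Ce/\tau$ on $\Omega_0$. Since $g_x-\psi$ has nonnegative mean, $\|g_x-\psi\|\le2\|(g_x-\psi)^+\|$. Consequently
$$E\big[\|g_Z-\psi\|;\ Z\text{ good}\big]\le Ce/\tau.$$

The hinges $\varphi_\pm$ are affine on $\Omega_0$, and all the factors $\beta$ are at least $1/10$. Theorem 2.3, (5.2) and (5.6) therefore yield
$$E\Big[\sum_{i=1}^{n_j}\Big|w_{Z,i}-\frac1{n_j}\Big|;\ Z\text{ good}\Big]\le\tau+\frac{C\alpha^m}\tau\le2\tau\tag{5.16}$$
for large $m$, uniformly in $j$.

**Step 5. Counting states.** Let $\mu(x)$ be the probability that the truncation reaches the tree node $x$ by following the route. It is zero if $x$, or a state or action needed to reach it, was deleted. Set $w_{x,i}=0$ when *continue* is not retained at $x$. By (5.10) and (5.16), for every $j<m^2$,
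$$\sum_{x\text{ of depth }j}\mu(x)\sum_{i=1}^{n_j}\Big|w_{x,i}-\frac1{n_j}\Big|\le2\tau+2P(Z\text{ bad})\le3\tau.\tag{5.17}$$
By (5.10) and (5.12), the root has probability $\mu_0\ge1/5$.

Let $D_j$ be the set of nodes of depth $j$ reached through numbered children only, so that $|D_j|=n_0\cdots n_{j-1}$. Put
$$\Delta_j:=\sum_{x\in D_j}\Big|\mu(x)-\frac{\mu_0}{|D_j|}\Big|.$$
Then $\Delta_0=0$, and (5.17) gives $\Delta_{j+1}\le\Delta_j+3\tau$. Thus $\Delta_{m^2}\le3/m^2$. It follows that $\mu(x)=0$ for at most a fraction $15/m^2$ of the nodes in $D_{m^2}$. In particular,
$$|\tilde X|\ge\tfrac12\prod_{j<m^2}n_j.$$
By Theorem 2.3 and (5.2),
$$\log n_j\ge\frac{2q\kappa}{q+3}(m^2+m-j)-C\log m.$$
Summing over $j$ gives $\log|\tilde X|\ge q\kappa m^4/(q+3)$ for large $m$. Together with (5.4), this proves (b). ∎

## 6 Further remarks

**Remark 6.1** (a) Theorem 3.3(a) is an existence result about optimal values. Its construction uses the functions $W(x,\cdot)$, so it is not an algorithm for finding them. Part (b) applies to every procedure whose output is a truncation, including adaptive and randomized ones.

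(b) Our lower bound uses (3.2) and the fact that leaving $\tilde X$ is penalized. In the model of section 5, tree nodes of a block with the same depth and the same last label are equivalent. Merging them preserves all values and leaves $\exp(O(m^2))$ states in block $m$, whereas an accurate truncation keeps at least $\exp(cm^4)$. We do not know whether arbitrary transition laws on finite subsets of $X$ always give a polynomial rate.

**Majorized transition laws.** To treat unbounded costs, [3, Assumption 3.3(b)] requires the transition law to be dominated by a finite measure. For bounded costs, this hypothesis restores a polynomial rate. The proof uses the random grids of Rust [14].

**Proposition 6.2** *Suppose that Assumption 3.1 holds and that $Q(\cdot|x,a)\le\nu$ for all feasible $(x,a)$, where $\nu$ is a finite measure. For small $\epsilon$ there is a truncation with error at most $\epsilon$ and at most $C\epsilon^{-2}\log(1/\epsilon)$ states. The constants now depend also on $\nu(X)$.*

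**Proof.** Let $\Lambda_0$ be an $\epsilon$-net of $\Lambda$ with $O(\epsilon^{-q})$ points, and let $a_\lambda$ attain the infimum in (4.1) within $\epsilon$. Draw $y_1,\dots,y_n$ independently from $\nu/\nu(X)$. Retain these states, the atoms of $\tilde\gamma:=\gamma^\epsilon$ in $X$, and the actions $a_\lambda(x)$ for $\lambda\in\Lambda_0$. For a retained pair $(x,a)$, give $y_i$ the weight
$$\frac{\nu(X)\,Q(y_i|x,a)}{n\,\nu(y_i)}\le\frac{\nu(X)}n.$$

Apply Hoeffding's inequality to the weighted sums of $1$ and of $W(\cdot,\lambda')$, for $\lambda'\in\Lambda_0$. When $x$ is a sample point, first condition on it; this affects only one term. For $n=\lceil C\epsilon^{-2}\log(1/\epsilon)\rceil$, a union bound gives a sample for which all these sums are within $\epsilon$ of the corresponding integrals under $Q(\cdot|x,a)$.

Normalize the weights and move mass $C\epsilon$ to $\partial$, as in Lemma 4.2. Every retained pair then satisfies $QW\le\tilde QW\le QW+C\epsilon$ on $\Lambda$. The argument in Step 2 of the proof of Theorem 3.3(a), summed over all times, gives $W\le\tilde W\le W+C\epsilon$ on $\Lambda$. Rescale $\epsilon$ and apply Lemma 4.1. ∎

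## References

[1] E. Altman, Denumerable constrained Markov decision processes and finite approximations. *Math. Oper. Res.* 19 (1994), 169–191.

[2] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[3] J. Alvarez-Mena and O. Hernández-Lerma, Convergence of the optimal values of constrained Markov control processes. *Math. Methods Oper. Res.* 55 (2002), 461–484.

[4] C. Beck, A. Jentzen, K. Kleinberg and T. Kruse, Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

[5] D. Blackwell, Discounted dynamic programming. *Ann. Math. Statist.* 36 (1965), 226–235.

[6] J. Bourgain and J. Lindenstrauss, Distribution of points on spheres and approximation by zonotopes. *Israel J. Math.* 64 (1988), 25–31.

[7] J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes. *Acta Math.* 162 (1989), 73–141.

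[8] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10 (1974), 227–236.

[9] F. Dufour and T. Prieto-Rumeau, Finite linear programming approximations of constrained discounted Markov decision processes. *SIAM J. Control Optim.* 51 (2013), 1298–1324.

[10] M. Kearns, Y. Mansour and A. Y. Ng, A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49 (2002), 193–208.

[11] S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44 (2015), 1573–1582.

[12] J. Matoušek, Improved upper bounds for approximation by zonotopes. *Acta Math.* 177 (1996), 55–73.

[13] S. Mendelson and R. Vershynin, Entropy and the combinatorial dimension. *Invent. Math.* 152 (2003), 37–55.

[14] J. Rust, Using randomization to break the curse of dimensionality. *Econometrica* 65 (1997), 487–516.

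[15] N. Saldi, Finite-state approximations to discounted and average cost constrained Markov decision processes. arXiv:1807.02994.

[16] A. Shapiro, On complexity of multistage stochastic programs. *Oper. Res. Lett.* 34 (2006), 1–8.

[17] J. W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[18] J. W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24 (2024), 481–537.
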